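# Per-Example Gradient Regularization Learns at the Optimal Sample Size for General Input Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Per-example gradient regularization (PEGR) is known to help a two-layer network learn a signal hidden in one particular kind of noise. We ask how much data it needs in general, and whether any method needs less. We study quadratic networks of any width on a class of input distributions that contains both sub-Gaussian patches with dependent coordinates and sparse token inputs. We prove a uniform generalization bound in terms of per-example gradient norms, with no logarithmic factor and with the sharp constant. It follows that gradient descent with PEGR from a small initialization learns a nontrivial predictor once the sample size passes an explicit threshold. For labels drawn from a random teacher, in the limit of high label noise, this threshold is information-theoretically optimal for every input distribution in the class, including the leading constant. Finally, we give a model in which full gradient regularization from a vanishing initialization needs arbitrarily many times more data than PEGR, however it is tuned.

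## 1 Introduction

Penalizing the gradient norm of the training loss often improves generalization (Barrett and Dherin, 2021). Such penalties, and the related sharpness-aware methods, work markedly better when they are computed on single examples or small batches than on the whole training set (Smith et al., 2021; Foret et al., 2021; Andriushchenko and Flammarion, 2022).

Meng, Cao and Zou (2023) explained part of this effect. In their model each input has one signal patch and one strong Gaussian noise patch orthogonal to it. They proved that PEGR learns the signal while plain gradient descent memorizes the noise. They interpreted PEGR as a form of variance control, and compared it heuristically with full gradient regularization (FGR).

In their model the signal is identical across each class and is exactly separated from the noise. This leaves open what variance control achieves when signal and noise occupy the same directions, and how close it comes to the best possible use of the data. We answer these questions for networks with quadratic activation.

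1. **A sharp generalization bound.** For all weights simultaneously, the mean test margin is at least the mean training margin, minus a per-example gradient penalty and a multiple of the squared weight norm. That multiple is optimal (Theorem 3.3). The bound comes from a new inequality for sums of independent low-rank matrices.
2. **One threshold formula.** For normalized inputs in dimension $d$, PEGR learns once $n/d>\max\{\rho/h^2,1/h\}$. Here $h$ measures the signal and $\rho$ is the norm of a covariance operator of the inputs (Theorem 3.5). An additional orthogonal noise patch costs nothing, however strong it is.
3. **Optimality throughout the class.** For a random teacher of small strength $\theta$, PEGR attains a constant fraction of the best possible correlation above $n=d/(4\theta^2\rho)$. Below this size, every algorithm attains a fraction that vanishes with $\theta$ (Theorem 3.6).
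4. **A separation from FGR.** In a model with noise level $b$, PEGR is nearly perfect with $d$ examples, while FGR from a vanishing initialization needs $\Omega(b^2d)$ (Theorem 3.7).

The training results concern the early phase, in which the weights are small. This is also the phase in which Meng, Cao and Zou apply the penalty.

Section 2 gives the setting and Section 3 the results. Section 4 explains the method, and Section 5 concludes. The appendices contain the proofs.

### 1.1 Additional related work

**Sharpness and generalization.** Chen et al. (2023) separate sharpness-aware minimization from SGD in a signal-noise patch model. Luo et al. (2025) relate the effect of the micro-batch size to gradient variance. Zhou et al. (2022) prove generalization bounds with sharp constants using Moreau envelopes. Those bounds are close in spirit to Theorem 3.3, but require Gaussian inputs.

**Sharp spectral thresholds.** On sparse graphs, the matrix that drives PEGR turns out to be the Bethe Hessian of Saade, Krzakala and Zdeborová (2014), up to sign, shift and scale. Its spectrum was studied by Fan and Montanari (2017), Mohanty, Raghavendra and Wu (2024), and Stephan and Zhu (2025). Dong and McKenzie (2026) proved that it recovers communities down to the Kesten–Stigum threshold.

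For dense single-index models, optimal spectral methods are known for Gaussian designs (Lu and Li, 2017; Mondelli and Montanari, 2017; Zhang et al., 2023). Maillard et al. (2020) connect them to the Bethe Hessian for rotationally invariant designs. These analyses use a tree limit, Gaussianity or rotational invariance. Our main argument uses none of these, and it treats sparse and dense inputs together.

**Matrix concentration.** The matrix Laplace method gives bounds of our type with a factor $\log d$ (Tropp, 2012; Minsker, 2018), which is too large when $n=O(d)$. The constant in our bound is the one suggested by free probability (Lehner, 1999). Sharp free-probability bounds and phase transitions are known for Gaussian matrices and for sums of polylogarithmically small summands (Bandeira, Boedihardjo and van Handel, 2023; Brailovskaya and van Handel, 2024; Bandeira et al., 2024). Our summands have constant norm.

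### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Unless stated otherwise, limits are taken as $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. "With high probability" means with probability tending to one, and $o_P$ denotes convergence in probability. Constants $C,c>0$ do not depend on $d$.

## 2 Problem Setting

**Definition 2.1 (Data model).** An example consists of a label $y\in\{\pm1\}$ and an input $x=(A,\xi)$. Here $A$ is a symmetric $d\times d$ matrix, and $\xi\in\mathbb R^{d'}$ is an optional noise patch. We put $\hat A=A\oplus\xi\xi^\top$. The training set consists of $n$ independent examples from one distribution.

**Two-layer network.** The filters are $w_{j,r}\in\mathbb R^{d+d'}$ for $j\in\{\pm1\}$ and $r\in[m]$, and
$$f(W,x)=\frac12\sum_{j=\pm1}\sum_{r=1}^m j\,w_{j,r}^\top\hat A\,w_{j,r}.$$

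If $A=\sum_p x^{(p)}x^{(p)\top}$, this is a two-layer CNN with activation $z^2$ applied to the patches $x^{(p)}$ and $\xi$. Up to scaling, it is the squared-ReLU network of Meng, Cao and Zou on inputs in which each patch appears with both signs. If $A=e_ae_b^\top+e_be_a^\top$, it is an embedding model for the token pair $(a,b)$.

We call the inputs *normalized* if $A^3=A$. This holds for orthonormal patches and for token pairs.

**Training.** Let $\ell(z)=\log(1+e^{-z})$ and $\ell_i=\ell(y_if(W,x_i))$. PEGR runs gradient descent with step size $\eta$ on
$$\tilde L(W)=\frac1n\sum_i\ell_i+\frac{\lambda}{2n}\sum_i\|\nabla_W\ell_i\|_F^2,$$
starting from independent $N(0,\sigma_0^2)$ entries. FGR uses the penalty $\frac\lambda2\|\frac1n\sum_i\nabla_W\ell_i\|_F^2$ instead.

We evaluate a predictor on a fresh example by
$$\operatorname{Corr}(f)=\mathbb E[yf(x)]\big/\sqrt{\mathbb Ef(x)^2},$$
with $\operatorname{Corr}(0)=0$. The best rescaling of $f$ has squared test loss $1-\operatorname{Corr}(f)^2$.

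## 3 Main Results

Let $P$ be the projection onto the range of $A$, and define
$$\varphi(z)=\frac z{1+z},\qquad \mathcal S(B)=\mathbb E[ABA].$$
The map $\mathcal S$ is self-adjoint for the Frobenius inner product. We write $\|\mathcal S\|$ for its operator norm on that space.

**Condition 3.1.** There are an integer $K$ and a number $\rho>0$ such that:

1. $\|A\|\le1$, $\operatorname{rank}A\le K$, and $\mathbb EP\preceq(K/d)I$.
2. $\mathbb E(a^\top Ab)^2\le K/d^2$ for all unit vectors $a,b$.
3. For all $\alpha,\zeta>0$ and $t\in(0,1)$ there is $\delta_0>0$ such that, with high probability, $\sum_{i\in J}\varphi(\pm tA_i)\preceq(1+\zeta)I$ for all $J\subset[n]$ with $|J|\le\delta_0d$ and all choices of signs.
4. $d\|\mathcal S\|\to\rho$.
5. Either $\xi=0$ or $\Xi_0\le|\xi|^2\le\Xi$, for deterministic $\Xi\ge\Xi_0\to\infty$.

The condition does not involve the labels or a choice of basis. Item 2 is a fourth-moment bound on the patches. Item 3 rules out small clusters of nearly identical examples. Item 5 allows the noise patch to be arbitrarily strong and otherwise arbitrarily distributed.

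**Proposition 3.2.** Items 1–3 hold in each of the following cases, where $K_0$ is a constant.

- *Dense patches.* $A=XD_0X^\top$, where $D_0$ is diagonal with $\|D_0\|\le1$. The patch matrix $X$ has at most $K_0$ columns and singular values in $[1/K_0,1]$. Moreover, $\mathbb Ee^{\tau a^\top Xc}\le e^{K_0\tau^2/d}$ for all real $\tau$ and unit $a,c$.
- *Sparse tokens.* $\|A\|\le1$, the diagonal of $A$ is zero, and $A$ is supported on a random set $e$ of at most $K_0$ coordinates. Moreover, $\mathbb P(|e\cap U|\ge l)\le(K_0|U|/d)^l$ for all $U\subset[d]$ and $l\ge1$.

Our first theorem is the generalization bound.

**Theorem 3.3.** Assume Condition 3.1, and let $t\in(0,1)$ satisfy $\alpha\rho t^2<1$. For any distribution of the labels,
$$\sum_{i=1}^n\varphi(ty_iA_i)\preceq nt\,\mathbb E[yA]+(1+o_P(1))I. \tag{1}$$
In particular, when $\xi=0$, simultaneously for all widths and all $W$,
$$\mathbb E[yf(W,x)]\ge\frac1n\sum_i\Big[y_if(W,x_i)-\frac{t}{2(1-t)}\|\nabla_Wf(W,x_i)\|_F^2\Big]-\frac{1+o_P(1)}{2tn}\|W\|_F^2 .$$

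The second statement follows from $\varphi(z)\ge z-z^2/(1-t)$ on $[-t,t]$, by applying (1) to $y$ and to $-y$.

The constant $1$ in (1) cannot be lowered for any $t$. Take uniform token pairs with random labels. With high probability the sample contains an isolated star with $k$ leaves, for any fixed $k$. The vector equal to $1$ at its center and $ty_i$ at its leaves has Rayleigh quotient $kt^2/(1+kt^2)$, which tends to $1$ as $k$ grows. Taking $k\approx t^{-5/2}$ shows that the constant in the second statement is also optimal as $t\to0$.

We next turn to training.

**Condition 3.4.** Let $\iota=\log(m(d+d')\Xi)$, with $\Xi=1$ if there is no noise patch. Assume
$$\eta\le\frac1{(1+\lambda)\Xi^2},\qquad T=\lceil n\iota^2/\eta\rceil,\qquad 0<\sigma_0\le e^{-\iota^3}.$$
We write $f_T$ for the network after $T$ steps of PEGR.

**Theorem 3.5.** Assume Conditions 3.1 and 3.4, with normalized inputs. Suppose that $\|\mathbb E[yA]\|_F=O(1/d)$, that $d\|\mathbb E[yA]\|\to h>0$, and that
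$$\alpha>\max\{\rho/h^2,\ 1/h\}.$$
Choose any $t$ with $1/(\alpha h)<t<\min\{1,(\alpha\rho)^{-1/2}\}$, and set $\lambda=2t$. For every $\delta\in(0,1)$, with probability at least $1-\delta-o(1)$,
$$\operatorname{Corr}(f_T)\ge\frac{\delta\rho\,(1-\alpha\rho t^2)(\alpha ht-1)}{2K^{3/2}\alpha t}-o(1).$$

Two known thresholds are special cases.

- Take one uniform unit patch, with balanced labels that depend on a standardized projection $g$. Then $\rho=1$ and $h=|\mathbb E[yg^2]|$. This gives the optimal spectral threshold of Mondelli and Montanari (2017).
- Take uniform token pairs, with $\mathbb E[y\mid a,b]=\theta u_au_b$ for some $u\in\{\pm1\}^d$. Then $\rho=2$ and $h=2\theta$. This gives the Kesten–Stigum threshold, below which recovery is impossible (Lelarge, Massoulié and Xu, 2015).

The next theorem shows that optimality holds throughout the class. The inputs need not be normalized. Draw a teacher $u\sim N(0,I_d)$, independently of the inputs, and generate the labels by
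$$\mathbb E[y\mid x,u]=\tanh(\theta z_u(x)),\qquad z_u(x)=u^\top Au-\operatorname{tr}A .$$
Even a predictor that knows $u$ has expected correlation at most $\sqrt{2K}\,\theta$.

**Theorem 3.6.** Take any input distribution satisfying Condition 3.1, with the labels above. Let $\alpha=\kappa/(4\theta^2\rho)$. There are $c,C,\theta_0>0$, depending only on $\kappa,K,\rho$, such that the following hold for $\theta\le\theta_0$.

1. If $\kappa>1$, set $t=2\theta\kappa^{-3/4}$ and $\lambda=2t/(1-t)$. Under Condition 3.4,
$$\liminf_{d\to\infty}\mathbb E\operatorname{Corr}(f_T)\ge c\,\theta.$$
2. If $\kappa<1$, the output $\hat f$ of any learning rule satisfies
$$\limsup_{d\to\infty}\mathbb E\operatorname{Corr}(\hat f)\le C\theta^{5/4}.$$
The rule may know $\theta$ and the input distribution, and may use unlimited computation.

Thus PEGR, with one scalar to tune, has the same threshold as the Bayes rule that knows the whole input distribution.

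Finally we compare PEGR with FGR. Put $\bar X=\frac1n\sum_iy_iA_i$. A *full-batch rule* outputs a predictor $\langle F,A\rangle$, where the law of the symmetric matrix $F$ depends on the data only through $\bar X$ and is equivariant under orthogonal conjugation.

As $\sigma_0\to0$, gradient descent and FGR are full-batch rules, for every schedule of $\eta$ and $\lambda$ and every number of steps (Section 4.4). We compare them with PEGR in a Gaussian model, which lies outside Condition 3.1.

**Theorem 3.7.** Let $u$ be a unit vector, $b\ge16$, $\alpha\ge1$ and $\xi=0$. Let
$$A=y\,uu^\top+ug^\top+gu^\top+b\,\Omega .$$
Here $y$ is uniform, $g$ is standard Gaussian on $u^\perp$, and $\Omega$ is a GOE matrix on $u^\perp$ with off-diagonal variance one. The three are independent.

1. Run PEGR with $\lambda=1/d$ and sufficiently small $\eta$, and let $\sigma_0\to0$ and then $T\to\infty$. With high probability, the limiting correlation is at least $1-140/b^4$.
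2. Every full-batch rule has $\mathbb E\operatorname{Corr}^2\le(\alpha+1)/b^2+o(1)$.

## 4 Overview of Proof Technique

We use the notation
$$Z_i=ty_iA_i,\quad \varphi_i=\varphi(Z_i),\quad \Phi=\sum_i\varphi_i,\quad M=n\mathbb EZ,\quad H=I+M-\Phi,$$
and put $q=\alpha\rho t^2<1$ and $D=K/(\rho(1-q))$. Inequality (1) says that $H\succeq-o_P(1)I$.

### 4.1 Why PEGR subtracts the right amount

Training from a small initialization is a power iteration, as in Stöger and Soltanolkotabi (2021).

**Lemma 4.1.** Let $R_j=\sum_i(jy_i\hat A_i-\frac\lambda2\hat A_i^2)$ and $R=R_{+1}\oplus R_{-1}$. Let the $r$-th column of $W$ stack $w_{+1,r}$ and $w_{-1,r}$. Then
$$\Big\|\nabla\tilde L(W)+\frac1{2n}RW\Big\|_F\le C\,\Xi^3\|W\|_F^3 .$$

For normalized inputs, $\varphi(tyA)=(tyA-t^2A^2)/(1-t^2)$. With $\lambda=2t$, the block of $R_{+1}$ on $\mathbb R^d$ is therefore a multiple of $\Phi$.

The function $\varphi$ matters because of the identity
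$$\varphi_i\,(I+Z_i)=Z_i .$$
In the expansion of $H^{-1}$ below, example $i$ sees its own influence as a factor $I+Z_i$. The penalty cancels exactly this factor, so each training example acts as if it were fresh.

### 4.2 A posterior that loses nothing

We approximate $H^{-1}$ by a sum of products of distinct centered examples. This is a basis-free version of the self-avoiding walks of Massoulié (2014). Second moments of this sum give the following statement.

**Proposition 4.2.** There is a sample-dependent matrix $\Gamma\succ0$ with $\|\Gamma\|_F=O_P(\sqrt d)$ such that:

1. $\sum_i\|P_i\Gamma P_i-P_i-Z_i\|=o_P(d)$.
2. $\mathbb E_P\|P\Gamma P-P\|_F=o_P(1)$, where the expectation is over a fresh example.
3. $\operatorname{tr}\Gamma=d+o_P(d)$.
4. $\operatorname{tr}(\Phi\Gamma)+\log\det\Gamma=\sum_i\log\det(I+Z_i)+o_P(d)$.

These estimates only see the bulk of the spectrum. To control a single direction $v$, we apply the PAC-Bayes inequality (Catoni, 2007; Oliveira, 2016) with posterior $N(\sqrt{\varepsilon d}\,v,\Gamma)$. By Proposition 4.2, all terms of order $d$ that do not involve $v$ cancel. The terms of order $\varepsilon d$ then give (1).

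Examples on which $v$ is very large cannot be handled by moments. We move them into the prior, and this is where item 3 of Condition 3.1 is used.

Related uses of tilting and entropy to control extreme eigenvalues or eigenvectors appear in Guionnet and Husson (2020) and Backhausz and Szegedy (2019). The split into light and heavy terms goes back to Friedman, Kahn and Szemerédi (1989).

### 4.3 From the bound to learning

By (1), every direction in which $\Phi$ exceeds $1$ is correlated with the test labels. It remains to find one such direction, and no spectral gap is needed. We apply the approximate inverse of $H$ to the top eigenvector of $M$. Similar trial vectors are used on graphs by Mohanty, Raghavendra and Wu (2024) and by Dong and McKenzie (2026).

**Proposition 4.3.** Assume Conditions 3.1 and 3.4, $t\in(0,1)$ and $q<1$. Suppose that $\liminf d\|\mathbb E[yA]\|\ge h$, and that $d\,\mathbb E[yA]=N_1+N_2$ for symmetric matrices with $\|N_1\|_F=O(1)$ and $\|N_2\|\le\beta$. Fix $\delta\in(0,1)$, and consider two cases.

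- (i) The inputs are normalized, $\lambda=2t$, and $e_0=0$.
- (ii) The inputs are general, $\lambda=2t/(1-t)$, and $e_0=32tD^2/((1-t^2)\delta)$.

Suppose that
$$g_0:=\frac{\delta(\alpha ht-1)}{2D}-\alpha t\beta-e_0>0.$$
Then $\operatorname{Corr}(f_T)\ge g_0/(\alpha t\sqrt K)-o(1)$ with probability at least $1-\delta-o(1)$.

Theorem 3.5 is case (i) with $\beta=0$.

For Theorem 3.6, we show that a random teacher has $h\approx2\theta\rho$ for every input distribution in the class. PEGR succeeds when $\alpha h^2>\rho$, while an information bound shows that learning fails when $2\alpha\theta h<1$. At $h=2\theta\rho$ these two thresholds coincide.

### 4.4 Implications for full gradient regularization

The linearized FGR update is
$$w_{j,r}\leftarrow w_{j,r}+\frac\eta2\Big(j\bar X-\frac\lambda2\bar X^2\Big)w_{j,r}.$$
So FGR can only reweight the eigenvectors of $\bar X$, whereas PEGR changes the eigenvectors. In the model of Theorem 3.7, no eigenvector of $\bar X$ is close to the signal until $\alpha$ is of order $b^2$.

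## 5 Conclusion and Future Work

For quadratic networks, the per-example penalty removes the influence of each example on its own fit. As a result, PEGR reaches the optimal high-noise threshold for every input distribution satisfying Condition 3.1.

Three questions remain. We do not know whether item 3 of that condition follows from items 1 and 2. Our training results, including the lower bound for FGR, do not cover the late phase in which the outputs are large. It would also be valuable to find the analogue of (1) for non-quadratic and deep networks.

## References

- M. Andriushchenko and N. Flammarion (2022). Towards understanding sharpness-aware minimization. ICML.
- Á. Backhausz and B. Szegedy (2019). On the almost eigenvectors of random regular graphs. Ann. Probab.
- A. Bandeira, M. Boedihardjo and R. van Handel (2023). Matrix concentration inequalities and free probability. Invent. Math.
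- A. Bandeira, G. Cipolloni, D. Schröder and R. van Handel (2024). Matrix concentration inequalities and free probability II. arXiv:2406.11453.
- D. Barrett and B. Dherin (2021). Implicit gradient regularization. ICLR.
- T. Brailovskaya and R. van Handel (2024). Universality and sharp matrix concentration inequalities. GAFA.
- O. Catoni (2007). *PAC-Bayesian Supervised Classification.* IMS.
- Z. Chen, J. Zhang, Y. Kou, X. Chen, C.-J. Hsieh and Q. Gu (2023). Why does sharpness-aware minimization generalize better than SGD? NeurIPS.
- D. Dong and T. McKenzie (2026). Bethe Hessian recovery through the Kesten–Stigum regime. arXiv:2610.41802.
- Z. Fan and A. Montanari (2017). How well do local algorithms solve semidefinite programs? STOC.
- P. Foret, A. Kleiner, H. Mobahi and B. Neyshabur (2021). Sharpness-aware minimization for efficiently improving generalization. ICLR.
- J. Friedman, J. Kahn and E. Szemerédi (1989). On the second eigenvalue of random regular graphs. STOC.
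- A. Guionnet and J. Husson (2020). Large deviations for the largest eigenvalue of Rademacher matrices. Ann. Probab.
- U. Haagerup and G. Pisier (1993). Bounded linear operators between C*-algebras. Duke Math. J.
- F. Lehner (1999). Computing norms of free operators with matrix coefficients. Amer. J. Math.
- M. Lelarge, L. Massoulié and J. Xu (2015). Reconstruction in the labelled stochastic block model. IEEE Trans. Netw. Sci. Eng.
- Y. M. Lu and G. Li (2017). Phase transitions of spectral initialization for high-dimensional nonconvex estimation. arXiv:1702.06435.
- H. Luo, M. Harandi, D. Phung and T. Le (2025). Unveiling m-sharpness through the structure of stochastic gradient noise. arXiv:2509.18001.
- A. Maillard, F. Krzakala, Y. M. Lu and L. Zdeborová (2020). Construction of optimal spectral methods in phase retrieval. arXiv:2012.04524.
- L. Massoulié (2014). Community detection thresholds and the weak Ramanujan property. STOC.
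- X. Meng, Y. Cao and D. Zou (2023). Per-example gradient regularization improves learning signals from noisy data. arXiv:2303.17940.
- S. Minsker (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. Ann. Statist.
- S. Mohanty, P. Raghavendra and D. X. Wu (2024). Robust recovery for stochastic block models, simplified and generalized. arXiv:2402.13921.
- M. Mondelli and A. Montanari (2017). Fundamental limits of weak recovery with applications to phase retrieval. arXiv:1708.05932.
- R. I. Oliveira (2016). The lower tail of random quadratic forms with applications to ordinary least squares. Probab. Theory Relat. Fields.
- A. Saade, F. Krzakala and L. Zdeborová (2014). Spectral clustering of graphs with the Bethe Hessian. NeurIPS.
- S. Smith, B. Dherin, D. Barrett and S. De (2021). On the origin of implicit regularization in stochastic gradient descent. ICLR.
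- L. Stephan and Y. Zhu (2025). Community detection with the Bethe-Hessian. COLT.
- D. Stöger and M. Soltanolkotabi (2021). Small random initialization is akin to spectral learning. NeurIPS.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math.
- Y. Zhang, H. C. Ji, R. Venkataramanan and M. Mondelli (2023). Spectral estimators for structured generalized linear models via approximate message passing. arXiv:2308.14507.
- L. Zhou, F. Koehler, P. Sur, D. Sutherland and N. Srebro (2022). A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. NeurIPS.

## Appendix A. An approximate inverse

Call a quantity *negligible* if it is $O((\log d)^{-p})$ for every $p$. Let $L=\lfloor\sqrt{\log d}\rfloor$ and $q_d=nt^2\|\mathcal S\|\to q$. Then $L!\,C^L=d^{o(1)}$, and $q_d^L$ is negligible.

The matrix Chernoff bound (Tropp, 2012) gives $\mathbb P(\|\sum_iP_i\|\ge r)\le d\,(enK/(dr))^r$. Hence the event $\mathcal E=\{\|\sum_iP_i\|\le\log d\}$ holds with high probability.

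Put $\bar Z_i=Z_i-\mathbb EZ$. A *word* is a product $\bar Z_{i_1}\cdots\bar Z_{i_k}$ with distinct indices. We use three sums of words:

- $V_k$ is the sum of all words of length $k$, with $V_0=I$.
- $G=\sum_{k\le L}V_k$.
- $G_i$ is the sum of the words of length less than $L$ that avoid $i$.

All of these matrices are symmetric.

**Lemma A.1.** The following hold uniformly in unit vectors $a,b$. They remain uniform when every $Z_i$ is multiplied by a common $\tau\in[0,1]$.

1. $\mathbb E|Gb|^2\le D+o(1)$, and likewise for $G_i$.
2. $\mathbb E(a^\top(G-I)b)^2\le d^{-1+o(1)}$, and likewise for $G_i$.
3. $P_iG=(P_i+Z_i)G_i+E_i$, where $\sum_i\mathbb E|E_ib|^2$ is negligible.
4. $\mathbb E[1_{\mathcal E}|(HG-I)b|^2]$ is negligible.

*Proof.* Item 2 of Condition 3.1 gives $\|\mathbb EZ\|\le\sqrt K/d$ and $\mathbb E|Zb|^2\le K/d$. By independence, a word $U$ of length $k\ge1$ satisfies
$$\mathbb E|Ub|^2\le(K/d)^k,\qquad \mathbb E(a^\top Ub)^2\le d^{-1}(K/d)^k. \tag{2}$$
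Words with different index sets are uncorrelated, and each index set carries $k!$ words. Hence $\mathbb E(a^\top V_kb)^2\le k!\,n^kd^{-1}(K/d)^k$, which proves part 2.

*Part 1.* Expand $\mathbb E|V_kb|^2$ over pairs of words $U,U'$ with the same index set.

First take $U=U'$. For $B\succeq0$ we have $\mathbb E\bar ZB\bar Z\preceq t^2\mathcal S(B)$. These pairs therefore contribute at most $(nt^2)^kb^\top\mathcal S^k(I)b$. Since $\|\mathcal S(bb^\top)\|\le K/d^2$,
$$b^\top\mathcal S^k(I)b=\langle\mathcal S^{k-1}(I),\mathcal S(bb^\top)\rangle\le\|\mathcal S\|^{k-1}\sqrt d\cdot Kd^{-3/2}.$$

Now take $U\ne U'$. Write $U=U_0\bar Z_iU_1\bar Z_jU_2$ and $U'=U_0\bar Z_jU_3$, where the longest common prefix $U_0$ has length $p$. Averaging over $U_0$ produces $B=\mathbb EU_0^\top U_0$, with $\|B\|\le(K/d)^p$. With $w=B\bar Z_iU_1\bar Z_jU_2b$, we obtain
$$\mathbb E\langle Ub,U'b\rangle=\mathbb E\langle P_jw,Z_jU_3b\rangle-\mathbb E\langle w,(\mathbb EZ)U_3b\rangle .$$
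Condition on example $j$ and on $U_2$, and apply the second bound in (2) to $\bar Z_iU_1$. This gives $\mathbb E|P_jw|^2\le Kd^{-1}\|B\|^2(K/d)^{k-p}$. By Cauchy–Schwarz, each of the two terms is at most $\sqrt K\,d^{-1/2}(K/d)^k$ in absolute value.

There are at most $k!\,n^k$ pairs. Therefore
$$\mathbb E|V_kb|^2\le\frac{K}{d\|\mathcal S\|}\,q_d^k+d^{-1/2+o(1)}. \tag{3}$$
This also holds for $k=0$, because $\|\mathcal S\|\le\|\mathbb EA^2\|\le K/d$. It remains true when words containing $i$ are omitted. Summing over $k$ proves part 1.

*Part 3.* We have $G=G_i+\bar Z_iG_i+V_{L,i}+G_i'$. Here $V_{L,i}$ sums the words of length $L$ that avoid $i$, and $G_i'$ sums the words that contain $i$ after the first position. Hence
$$E_i=P_i\big(V_{L,i}-(\mathbb EZ)G_i+G_i'\big).$$
By independence and (3), $\mathbb E|P_iV_{L,i}b|^2$ is $d^{-1}$ times a negligible quantity. The second term contributes $O(d^{-2})$.

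A word of length $k$ in $G_i'$ has the form $U_1\bar Z_iU_2$ with $U_1$ nonempty. Conditioning as above gives $\mathbb E|P_iU_1\bar Z_iU_2b|^2\le Kd^{-1}(K/d)^k$. There are at most $kn^{k-1}$ such words. Those with different index sets remain uncorrelated after multiplication by $P_i$, since they all contain $i$. So $\mathbb E|P_iG_i'b|^2\le d^{-2+o(1)}$, and summing over $i$ proves part 3.

*Part 4.* By part 3, $\varphi_iG=Z_iG_i+\varphi_iE_i$. Also,
$$\sum_i\bar Z_iG_i=G-I,\qquad \frac1n\sum_iG_i=\sum_{k<L}(1-k/n)V_k.$$
It follows that
$$HG-I=M\Big(V_L+\sum_{k<L}\frac knV_k\Big)-\sum_i\varphi_iE_i .$$
The first term is controlled by (3) and $\|M\|=O(1)$. For the second, use $|\sum_i\varphi_iE_ib|^2\le C\|\sum_iP_i\|\sum_i|E_ib|^2$. ∎

**Proof of Proposition 4.2.** Let $H_\tau$ and $G_\tau$ be the matrices built from $\tau Z_i$. All expectations in this proof are restricted to $\mathcal E$. Put
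$$\omega=(\log d)^{-4},\qquad \mathcal R_\tau=(H_\tau+\mathrm i\omega I)^{-1},\qquad \Delta_\tau=I-H_\tau G_\tau .$$
Then $\mathcal R_\tau-G_\tau=\mathcal R_\tau(\Delta_\tau-\mathrm i\omega G_\tau)$. In particular, $\|\mathcal R_\tau\|_F\le2\|G_\tau\|_F+\|\Delta_\tau\|_F/\omega$. Summing Lemma A.1 over a basis gives
$$\mathbb E\|\mathcal R_\tau\|_F^2=O(d),\qquad \mathbb E\|\mathcal R_\tau-G_\tau\|_*=O(\omega d). \tag{4}$$
Parts 2 and 3 of the lemma, with the independence of $G_i$ and $P_i$, show that
$$\frac1d\sum_i\mathbb E\|P_iG_\tau P_i-P_i-\tau Z_i\|_F\quad\text{is negligible.} \tag{5}$$
Part 2 also gives $\mathbb E|\operatorname{tr}B(G_\tau-I)|\le d^{1/2+o(1)}$ for $B=I$ and for $B=M$.

For the principal logarithm, $\frac{d}{d\tau}\operatorname{tr}\log(H_\tau+\mathrm i\omega I)=\operatorname{tr}(H_\tau'\mathcal R_\tau)$, where
$$H_\tau'=M-\sum_iZ_i(I+\tau Z_i)^{-2}.$$
On $\mathcal E$ we have $\|H_\tau'\|=O(\log d)$. By (4) and (5), the derivative equals $\operatorname{tr}M-\sum_i\operatorname{tr}Z_i(I+\tau Z_i)^{-1}$, up to an error of expected size $O(\omega d\log d)$. Integrating over $[0,1]$ gives
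$$\mathbb E\Big|\operatorname{tr}\log(H+\mathrm i\omega I)-\operatorname{tr}M+\sum_i\log\det(I+Z_i)\Big|=O(\omega d\log d). \tag{6}$$

Define $\Gamma=(H^2+\omega^2I)^{-1/2}$. Then $\|\Gamma\|_F=\|\mathcal R_1\|_F=O_P(\sqrt d)$.

Let $\vartheta_k\in(0,\pi)$ be the arguments of the eigenvalues of $H+\mathrm i\omega I$. The imaginary part of (6) gives $\mathbb E\sum_k\vartheta_k=O(\omega d\log d)$. By Cauchy–Schwarz, $\|\Gamma-\mathcal R_1\|_*\le\|\mathcal R_1\|_F(\pi\sum_k\vartheta_k)^{1/2}$. Together with (4), this yields
$$\mathbb E\|\Gamma-G\|_*=O\big(d(\log d)^{-3/2}\big).$$

For any symmetric $B$, on $\mathcal E$,
$$\sum_i\|P_iBP_i\|_*\le(\log d)\|B\|_*,\qquad \mathbb E_P\|PBP\|_*\le(K/d)\|B\|_*.$$
Apply these with $B=\Gamma-G$. Claim 1 then follows from (5), and claims 2 and 3 follow from part 2 of Lemma A.1.

By claim 1, $\operatorname{tr}(\Phi\Gamma)=\sum_i\operatorname{tr}Z_i+o_P(d)=\operatorname{tr}M+o_P(d)$. The real part of (6) now gives claim 4. ∎

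## Appendix B. Proof of Theorem 3.3

Fix $\zeta\in(0,1)$, and let $v$ be a top unit eigenvector of $\Phi-M$. We may assume that its eigenvalue is at least $1$, so that $v^\top\Phi v\ge-C$. Constants in this proof do not depend on the parameters $\varepsilon_0$ and $k_0$ introduced below.

**Step 1: choosing a scale.** Put $a_i=(v^\top\varphi_iv)_++|Z_iv|^2$.

Every subset of $[n]$ splits into $O(1)$ sets to which item 3 of Condition 3.1 applies. Using that item at $t$ and at $t/2$, we get with high probability
$$\sum_i(v^\top\varphi_iv)_+\le C,\qquad \sum_iv^\top\varphi(Z_i/2)v\le C.$$
For $|z|<1$ we have $2\varphi(z/2)-\varphi(z)=z^2/((2+z)(1+z))\ge z^2/6$. It follows that $\sum_ia_i\le B$ for a constant $B$.

Fix an integer $k_0$ and a small $\varepsilon_0>0$. Let $\varepsilon_k=\varepsilon_0^{6^k}$ for $0\le k<k_0$. The intervals $(\varepsilon_k^{-1},\varepsilon_k^{-6}]$ are disjoint, so some $\varepsilon=\varepsilon_k$ satisfies
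$$\sum_{i:\ \varepsilon^{-1}<da_i\le\varepsilon^{-6}}a_i\le B/k_0. \tag{7}$$
The heavy set $J=\{i:da_i>\varepsilon^{-6}\}$ has size at most $B\varepsilon^6d$. Set $w_0=\sqrt{\varepsilon d}\,v$ and $\nu=N(w_0,\Gamma)$.

**Step 2: the variational inequality.** The log density of $N(0,I+Z)$ relative to $N(0,I)$ is
$$\psi_Z(w)=\tfrac12w^\top\varphi(Z)w-\tfrac12\log\det(I+Z).$$
Write $\psi_i=\psi_{Z_i}$. Let $p=t^{-1/4}>1$, $\gamma=(p-1)/(p+1)$ and $\Lambda=(1-\gamma)\log(1/\varepsilon)$. These choices give
$$e^{-p\Lambda}=\varepsilon^2e^\Lambda=\varepsilon^{1+\gamma}.$$
Define $\mathcal Z(w)=\mathbb E_Z\exp(\psi_Z(w)\wedge\Lambda)$.

For any set $J$, let $\Pi_J$ project onto the span of the ranges of the $A_i$ with $i\in J$. Put
$$Q_J=I+2\zeta\Pi_J-\sum_{i\in J}\varphi_i.$$
Let $\pi_J=N(0,Q_J^{-1})$ if $Q_J\succ0$, and $\pi_J=N(0,I)$ otherwise.

For fixed $J$ and $\varepsilon$, the prior $\pi_J$ is independent of the examples outside $J$. Hence
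$$\mathbb E\int\prod_{i\notin J}\frac{e^{\psi_i(w)\wedge\Lambda}}{\mathcal Z(w)}\,\pi_J(dw)=1 .$$
There are $k_0$ values of $\varepsilon$, and for each at most $e^{C\varepsilon^2d}$ sets of size at most $B\varepsilon^6d$. Apply Markov's inequality and a union bound, followed by $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^F$. With high probability, for our data-dependent $\varepsilon$, $J$ and $\nu$,
$$\sum_{i\notin J}\mathbb E_\nu\psi_i-\mathrm{KL}(\nu\|\pi_J)\le\sum_{i\notin J}\mathbb E_\nu(\psi_i-\Lambda)_++(n-|J|)\,\mathbb E_\nu\log\mathcal Z+C\varepsilon^2d+\log d. \tag{8}$$

**Step 3: the left side.** For small $\varepsilon_0$, item 3 of Condition 3.1 gives $Q_J\succeq\zeta I$. Moreover, $Q_J$ is the identity outside a subspace of dimension at most $K|J|$. By the formula for Gaussian relative entropy, twice the left side of (8) equals
$$\begin{aligned}&w_0^\top(\Phi-I-2\zeta\Pi_J)w_0+\Big[\operatorname{tr}(\Phi\Gamma)+\log\det\Gamma-\sum_{i=1}^n\log\det(I+Z_i)\Big]-[\operatorname{tr}\Gamma-d]\\&\qquad-2\zeta\operatorname{tr}(\Pi_J\Gamma)+\log\det Q_J+\sum_{i\in J}\log\det(I+Z_i).\end{aligned}$$
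Both brackets are $o_P(d)$ by Proposition 4.2. The last two terms are at least $-C|J|$.

We work on the event $\|\Gamma\|_F\le\sqrt d/\varepsilon_0$. There $\operatorname{tr}(\Pi_J\Gamma)\le\sqrt{K|J|}\,\|\Gamma\|_F\le C\varepsilon^2d$. So the left side of (8) is at least
$$\frac{\varepsilon d}2\big(v^\top\Phi v-1-2\zeta\big)-C\varepsilon^2d-o_P(d). \tag{9}$$

**Step 4: the truncation error.** Write $w=w_0+g$ with $g\sim N(0,\Gamma)$. We have $\varphi_i\preceq\frac t{1+t}P_i$ and $|\varphi_iv|\le|Z_iv|/(1-t)$. Young's inequality for the cross term gives
$$\psi_i(w)\le\frac{\sqrt t}{2(1+t)}|P_ig|^2+C\varepsilon da_i+C.$$
Let $e_i=\|P_i\Gamma P_i-P_i-Z_i\|$. Then $|P_ig|^2$ is stochastically dominated by $(1+t+e_i)\chi^2_K$. Since $p\sqrt t<1$, we have $\mathbb Ee^{p\sqrt t\chi_K^2/2}<\infty$. Using $x_+\le e^{px}$, we obtain
$$\mathbb E_\nu(\psi_i-\Lambda)_+\le Ce^{-p\Lambda}+Ce_i+C\varepsilon da_i\,1\{\varepsilon da_i>1\}.$$
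By (7) and Proposition 4.2, the sum over $i\notin J$ is at most
$$C\varepsilon^{1+\gamma}d+C\varepsilon d/k_0+o_P(d). \tag{10}$$

**Step 5: a fresh example.** The function $\psi_Z$ depends only on $Pw$. By Pinsker's inequality, the total variation distance between $N(Pw_0,P\Gamma P)$ and $N(Pw_0,P)$ is at most $C\|P\Gamma P-P\|_F$. Under the second law, $\mathbb Ee^{\psi_Z}=e^s$ exactly, where $s=w_0^\top Zw_0/2$.

For $\Lambda\ge1$ we have $\min\{e^\Lambda,e^s\}\le1+s+e^\Lambda s^2$. Proposition 4.2 therefore gives
$$\mathbb E_\nu\log\mathcal Z\le\mathbb E_\nu\mathcal Z-1\le\mathbb E_Zs+e^\Lambda\,\mathbb E_Zs^2+o_P(1).$$
Here $\mathbb E_Zs=\varepsilon d\,v^\top Mv/(2n)$ and $\mathbb E_Zs^2\le K\varepsilon^2$. Thus
$$(n-|J|)\,\mathbb E_\nu\log\mathcal Z\le\frac{\varepsilon d}2v^\top Mv+C\varepsilon^{1+\gamma}d+o_P(d). \tag{11}$$

**Conclusion.** Insert (9)–(11) into (8) and divide by $\varepsilon d/2$. This gives
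$$v^\top(\Phi-M)v\le1+2\zeta+C/k_0+C\varepsilon_0^\gamma+o_P(1).$$
For large $k_0$ and small $\varepsilon_0$, the right side is at most $1+3\zeta+o_P(1)$. The limiting probability that $\|\Gamma\|_F>\sqrt d/\varepsilon_0$ tends to zero with $\varepsilon_0$. Since $\zeta$ is arbitrary, (1) follows. ∎

## Appendix C. Analysis of training

**Proof of Lemma 4.1.** Write $f_i=f(W,x_i)$, and evaluate $\ell_i'$ and $\ell_i''$ at $y_if_i$. Then
$$\nabla\tilde L=\frac1n\sum_i\Big[\ell_i'y_i\nabla f_i+\lambda\ell_i'\ell_i''y_i\|\nabla f_i\|_F^2\nabla f_i+\lambda\ell_i'^2\,\nabla^2f_i\,\nabla f_i\Big].$$
We have $|f_i|\le\Xi\|W\|_F^2$, $\|\nabla f_i\|_F\le\Xi\|W\|_F$ and $\|\nabla^2f_i\|\le\Xi$. Also, $\ell'$ and $\ell''$ are bounded, and $|\ell_i'+\frac12|\le|f_i|$. Replacing $\ell_i'$ by $-\frac12$ and dropping the middle term gives $-RW/(2n)$, with the stated error. ∎

**Proof of Proposition 4.3.** Let $c_t=t/(1-t^2)$ in case (i) and $c_t=t$ in case (ii). Let $\Psi_j$ be $c_t$ times the block of $R_j$ on $\mathbb R^d$. In case (i), $\Psi_{+1}=\Phi$. In case (ii),
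$$\Phi-\frac{2t}{1-t^2}\sum_iZ_i^2\preceq\Psi_{+1}\preceq\Phi .$$
Theorem 3.3, applied to $y$ and to $-y$, gives
$$\Psi_j\preceq jM+(1+o_P(1))I. \tag{12}$$
The noise block of $R_j$ is $\sum_i(jy_i-\frac\lambda2|\xi_i|^2)\xi_i\xi_i^\top$. It is negative semidefinite for large $d$.

*A growing direction.* By symmetry between the two blocks, we may assume that $Mb=\|M\|b$ for a unit vector $b$. Note that $\|M\|\ge\alpha ht-o(1)$.

Put $w=Gb$ and $z=w-b$. Lemma A.1 gives $b^\top z=o_P(1)$ and $w^\top Hw=1+o_P(1)$. It also gives $\mathbb E|z^\top N_1z|\le\|N_1\|_*d^{-1+o(1)}=o(1)$. Hence $|w|^2=1+|z|^2+o_P(1)$, and
$$w^\top(\Phi-I)w=w^\top Mw-w^\top Hw\ge\alpha ht-1-\alpha t\beta|z|^2-o_P(1).$$

We have $\mathbb E|w|^2\le D+o(1)$. By part 3 of Lemma A.1,
$$\mathbb E\sum_i|Z_iw|^2\le8\alpha t^2KD+o(1)\le8D^2+o(1).$$
With probability at least $1-\delta-o(1)$, we therefore have $|w|^2\le2D/\delta$ and $\sum_i|Z_iw|^2\le16D^2/\delta$. On this event $r=\lambda_{\max}(R)$ satisfies $c_tr\ge1+g_0-o_P(1)$. By (12), $r=O(1)$ with high probability.

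*The linear iteration.* Let $\bar W^{(k)}=(I+\frac\eta{2n}R)^kW^{(0)}$. The choice of $\eta$ ensures $\|\frac\eta{2n}R\|\le\frac12$.

With high probability, $\|W^{(0)}\|_F^2\le2\sigma_0^2e^{2\iota}$, and the first column of $W^{(0)}$ has a component of size at least $\sigma_0/d$ along a top eigenvector of $R$. So $\|\bar W^{(T)}\|_F\ge\sigma_0/d$. The fraction of $\|\bar W^{(T)}\|_F^2$ carried by eigenvalues below $r-\iota^{-1/2}$ is at most
$$2d^2e^{2\iota}\exp\big(-\tfrac23\iota^{3/2}\big)\le e^{-10\iota}.$$

Rescale $\bar W^{(T)}$ to unit norm. Its noise block changes the output by at most $\Xi e^{-10\iota}=o(1/d)$. Let $f^\circ$ be the output of the remaining block. The quadratic form of $\Psi_{+1}\oplus\Psi_{-1}$ on that block is at least $c_tr-o(1)$, so (12) gives
$$2nt\,\mathbb E[yf^\circ]\ge g_0-o_P(1).$$
By item 2 of Condition 3.1 and Minkowski's inequality, $(\mathbb E(f^\circ)^2)^{1/2}\le\sqrt K/(2d)$. This proves the claim for $\bar W^{(T)}$.

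*The nonlinear error.* For $k\le T$ we have $\|(I+\frac\eta{2n}R)^k\|\le e^{C\iota^2}$. By Lemma 4.1 and induction on $k$, the true iterates satisfy
$$\|W^{(k)}-\bar W^{(k)}\|_F\le e^{C\iota^2}\,T\eta\,\Xi^3\big(\sigma_0e^{C\iota^2}\big)^3\le\sigma_0^2$$
for large $d$. After the same rescaling, this changes the output by $O(\Xi\sigma_0d)=o(1/d)$. ∎

## Appendix D. Proof of Theorem 3.6

In this appendix, $\|\cdot\|_{L^p}$ and $\langle\cdot,\cdot\rangle_x$ refer to the input distribution. Put
$$\mu_u=\tanh(\theta z_u),\qquad U=uu^\top-I,\qquad N(u)=d\,\mathbb E_x[z_uA].$$
Since $\|A\|_F^2\le K$, each moment of $z_u(x)$ over $u$ is bounded uniformly in $x$.

**Lemma D.1.** We have $\mathbb E\|N(u)\|_F^2\le2K^3$, and $\|N(u)\|\to2\rho$ in probability.

*Proof.* Let $\mathsf T_{ac,be}=\mathbb E[A_{ac}A_{be}]$, so that $N_{ac}=d\sum_{b,e}\mathsf T_{ac,be}U_{be}$. For an independent copy $A'$,
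$$\|\mathsf T\|_F^2=\mathbb E\langle A,A'\rangle^2\le K^3/d^2.$$
This gives the first claim.

The flattening of $\mathsf T$ with rows $ab$ and columns $ce$, written $(ab|ce)$, is the operator $\mathcal S$. Thus $\mathsf T_{ac,be}=\sum_j\lambda_jB_j(a,b)B_j(c,e)$ for orthonormal eigenmatrices $B_j$.

Fix $\gamma\in(0,\rho)$, and let $\mathsf T^1$ collect the terms with $|\lambda_j|\ge\gamma/d$. There are at most $K^3/\gamma^2$ of them. For unit vectors $v,v'$,
$$|\lambda_jv^\top B_jv'|\le\|\mathcal S(vv'^\top)\|_F\le Kd^{-3/2}.$$
So these terms have $\|B_j\|\le K/(\gamma\sqrt d)$.

Let $\mathsf T^2$ be $\mathsf T^1$ with $b$ and $e$ exchanged, and let $\mathsf T^0=\mathsf T-\mathsf T^1-\mathsf T^2$. The contribution of $\mathsf T^1+\mathsf T^2$ to $N$ is
$$2d\sum_j\lambda_j\big[(B_ju)(B_ju)^\top-B_jB_j^\top\big].$$
The inner product $\langle B_ju,B_ku\rangle$ has mean $1\{j=k\}$ and variance $O_\gamma(1/d)$. Hence the norm of this contribution tends to $2\rho$.

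It remains to bound the contribution $N^0$ of $\mathsf T^0$. We have $\|\mathsf T^0\|_F\le C/d$. Each of the following four flattenings of $\mathsf T^0$ has operator norm at most $(\gamma+o(1))/d$.

- In $(ab|ce)$, the norm of $\mathsf T-\mathsf T^1$ is at most $\gamma/d$. The norm of $\mathsf T^2$ is at most $\sum_j|\lambda_j|\|B_j\|^2=O_\gamma(d^{-2})$. The flattening $(ae|cb)$ is the same by symmetry.
- In $(a|cbe)$, the squared norm of $\mathsf T$ is $\sup_{|v|=1}\mathbb E[v^\top AA'v\,\langle A,A'\rangle]$, which is $O(d^{-5/2})$ by Cauchy–Schwarz. The norms of $\mathsf T^1$ and $\mathsf T^2$ are $O_\gamma(d^{-3/2})$. The same bounds hold for $(abe|c)$.

Let $\|\cdot\|_4$ be the Schatten norm. Each of these flattenings therefore has $\|\cdot\|_4^4\le C(\gamma^2+o(1))/d^4$.

Let $u'$ be an independent copy of $u$. By Jensen's inequality, replacing $U$ by $uu^\top-u'u'^\top$ can only increase $\mathbb E\|N^0\|_4^4$. Since $\mathsf T^0$ is symmetric in $b,e$, this is equivalent to replacing $U$ by $2gg'^\top$, with independent standard Gaussian vectors $g,g'$.

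Wick's formula and Cauchy–Schwarz give
$$\mathbb E\Big\|\sum_bg_bX_b\Big\|_4^4\le2\operatorname{tr}\Big(\sum_bX_bX_b^\top\Big)^2+2\operatorname{tr}\Big(\sum_bX_b^\top X_b\Big)^2.$$
Applying this to $g$ and then to $g'$ produces exactly the four flattenings above, as in Haagerup and Pisier (1993). So $\mathbb E\|N^0\|^4\le C\gamma^2+o(1)$. Now let $\gamma\to0$. ∎

**Proof of part 1.** We have $|\tanh z-z|\le|z|^3$. By item 2 of Condition 3.1,
$$d\,\mathbb E[yA\mid u]=\theta N(u)+N_2,\qquad \|N_2\|\le\sqrt K\,\theta^3\|z_u^3\|_{L^2}.$$
Fix $\delta$. By Lemma D.1 and Markov's inequality, there is a set of teachers of probability at least $1-\delta-o(1)$ on which Proposition 4.3(ii) applies with
$$\beta=C_\delta\theta^3,\qquad h=2\theta\rho-\beta.$$
Its conclusion is uniform on this set, because it holds along every sequence of such teachers.

The choice of $t$ gives $q=\kappa^{-1/2}$ and $\alpha t=\kappa^{1/4}/(2\theta\rho)$. Therefore
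$$g_0=\frac{\delta(\kappa^{1/4}-1)}{2D}-O_\delta(\theta).$$
For small $\theta$, it follows that $\operatorname{Corr}(f_T)\ge c_1\delta\theta$ with probability at least $1-2\delta-o(1)$. The constant $c_1$ does not depend on $\delta$.

Apply this once with $\delta=1/4$ and once with a small $\delta$. On the exceptional event of the second application, use $|\operatorname{Corr}(f_T)|\le\theta\|z_u\|_{L^2}$ and Cauchy–Schwarz. We obtain
$$\mathbb E\operatorname{Corr}(f_T)\ge c_1\theta/8-2\theta\sqrt{K\delta}-o(1).$$
A sufficiently small fixed $\delta$ proves the claim. ∎

**Proof of part 2.** Condition the prior on $|u|^2\le2d$. This changes the expected correlation by $o(1)$, and it ensures $\|z_u\|_{L^2}\le2\sqrt K+K$.

Let $\kappa'=(1+\kappa)/2$ and $n'=\lceil\kappa'd/(4\theta^2\rho)\rceil$. Let $\mathcal P$ be the law of $n'$ examples, averaged over $u$. Let $\mathcal Q$ be the law with the same inputs and independent uniform labels. Jensen's inequality, applied conditionally on $u$, gives
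$$\mathrm{KL}(\mathcal P\|\mathcal Q)\le\mathbb E_u\log\mathbb E_{u'}\big(1+\langle\mu_u,\mu_{u'}\rangle_x\big)^{n'}. \tag{13}$$

Write
$$\langle\mu_u,\mu_{u'}\rangle_x=\theta^2\langle z_u,z_{u'}\rangle_x+\langle\mu_u-\theta z_u,\mu_{u'}\rangle_x+\theta\langle z_u,\mu_{u'}-\theta z_{u'}\rangle_x .$$
The second term is at most $\theta^4\|z_u^3\|_{L^2}\|z_{u'}\|_{L^2}$. Since $|\tanh z-z|\le|z|^{3/2}$, Hölder's inequality bounds the third by $\theta^{5/2}\|z_u\|_{L^4}\|z_{u'}\|_{L^2}^{3/2}$. Hence, uniformly in $u'$,
$$n'\langle\mu_u,\mu_{u'}\rangle_x\le a\,\langle N(u),u'u'^\top-I\rangle+Cn'\theta^{5/2}\big(1+\|z_u^3\|_{L^2}\big),$$
where $a=n'\theta^2/d$.

By Lemma D.1, $2a\|N(u)\|\to\kappa'<1$ in probability. On an event of probability $1-o(1)$, we therefore have, for standard Gaussian $u'$,
$$\log\mathbb E_{u'}e^{a\langle N,u'u'^\top-I\rangle}=-\tfrac12\log\det(I-2aN)-a\operatorname{tr}N\le C\|N\|_F^2 .$$
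Conditioning $u'$ adds only $o(1)$. Off this event, the logarithm in (13) is at most $n'\log2$. Thus
$$\mathrm{KL}(\mathcal P\|\mathcal Q)\le Cn'\theta^{5/2}+o(d).$$

Let $\hat\mu_k$ be the conditional mean of a fresh label, given its input and $k$ training examples. By the chain rule and Pinsker's inequality, $\mathrm{KL}(\mathcal P\|\mathcal Q)\ge\frac12\sum_{k<n'}\mathbb E\hat\mu_k^2$. The terms are nondecreasing in $k$, so
$$\mathbb E\hat\mu_n^2\le\frac{2\,\mathrm{KL}(\mathcal P\|\mathcal Q)}{n'-n}\le C\theta^{5/2}+o(1).$$
Finally, $\mathbb E\operatorname{Corr}(\hat f)\le(\mathbb E\hat\mu_n^2)^{1/2}$ by Cauchy–Schwarz. ∎

## Appendix E. Proof of Theorem 3.7

Split $F$ into blocks along $u$ and $u^\perp$. For $f=\langle F,A\rangle$,
$$\mathbb E[yf]=F_{uu},\qquad \mathbb Ef^2=F_{uu}^2+4|F_{\perp u}|^2+2b^2\|F_{\perp\perp}\|_F^2\ge\|F\|_F^2. \tag{14}$$
We have $\bar X=uu^\top+u\bar g^\top+\bar gu^\top+b\bar\Omega$, where $(\bar g,\bar\Omega)$ has the law of $(g,\Omega)/\sqrt n$. In particular, $|\bar g|^2\to1/\alpha$ and $\|\bar\Omega\|\to2/\sqrt\alpha$.

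**Part 1.** Outside an event of exponentially small probability, all the matrices $A_i^2/d$ have bounded norm. The matrix Bernstein inequality (Tropp, 2012) then gives
$$\Big\|\frac1{nd}\sum_iA_i^2-uu^\top-b^2(I-uu^\top)\Big\|=o_P(1).$$
So $u^\top R_{+1}u/n\to\frac12$. Uniformly over unit vectors $w=au+w_\perp$,
$$\begin{aligned}w^\top R_jw/n&\le(j-\tfrac12)a^2+2|a||w_\perp|+(2b-\tfrac{b^2}2)|w_\perp|^2+o_P(1)\\&\le(j-\tfrac12+8b^{-2})a^2-\tfrac{b^2}4|w_\perp|^2+o_P(1).\end{aligned}$$
The top eigenspace of $R$ therefore lies in the block $j=+1$. Its unit vectors satisfy $|w_\perp|^2\le32/b^4+o_P(1)$.

In the stated limit, training is a power iteration. So $F$ is proportional to an average of matrices $ww^\top$ over such vectors. For that average,
$$F_{uu}\ge1-32/b^4-o_P(1),\qquad 4|F_{\perp u}|^2+2b^2\|F_{\perp\perp}\|_F^2\le136/b^4+o_P(1).$$
The claim follows from (14).

**Part 2.** Let $v_k$ be orthonormal eigenvectors of $\bar X$, and put $u_k=\langle u,v_k\rangle$. Flipping the signs of the $v_k$ fixes $\bar X$, so it preserves the conditional law of $F$. In this basis, the average of $F_{uu}^2$ over sign flips is
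$$\Big(\sum_kF_{kk}u_k^2\Big)^2+2\sum_{k\ne l}F_{kl}^2u_k^2u_l^2\le\|F\|_F^2\max_ku_k^2 .$$
By (14), $\mathbb E\operatorname{Corr}^2\le\mathbb E\max_ku_k^2$.

Let $E$ be the eigenvalue of $v_k$, and let $r=b/\sqrt\alpha$. If $|E|>r$, then
$$u_k^2\le|\bar Xu|^2/r^2=(\alpha+1)/b^2+o_P(1).$$

For the other eigenvalues, partition $[-r,r]$ into intervals of a small fixed length $\varepsilon$. Let $\Pi$ be the spectral projection of $b\bar\Omega$ for the interval containing $E$. The eigenvalue equation gives $(E-b\bar\Omega)(v_k)_\perp=u_k\bar g$, so $|u_k|\,|\Pi\bar g|\le\varepsilon$.

The spectrum of $b\bar\Omega$ follows the semicircle law on $[-2r,2r]$, and $\bar g$ is independent of $\bar\Omega$. Hence, with high probability, $|\Pi\bar g|^2\ge c\varepsilon$ for every interval, where $c$ does not depend on $\varepsilon$. This gives $u_k^2\le\varepsilon/c$. Letting $\varepsilon\to0$ completes the proof. ∎

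## Appendix F. Proof of Proposition 3.2

**Dense patches.** Items 1 and 2 follow from $P\preceq K_0^2XX^\top$ and sub-Gaussian moment bounds.

Since $\varphi(z)\le z$, we have $\varphi(\pm tA)\preceq XX^\top$. Let $X_J$ be the concatenation of the $X_i$ with $i\in J$, and let $B=\max_{|J|\le\delta_0d}\|X_J\|$. It suffices to show that $B^2\le1+\zeta$.

The diagonal blocks of $X_J^\top X_J$ have norm at most one. Averaging its off-diagonal blocks over random splits of $J$ gives
$$B^2\le1+4\max\|X_{J_1}^\top X_{J_2}\|,$$
where the maximum is over disjoint sets of size at most $\delta_0d$.

Fix such sets and unit vectors $c_1,c_2$. Conditioning on $X_{J_2}$ gives
$$\mathbb P\big(\langle X_{J_1}c_1,X_{J_2}c_2\rangle>r|X_{J_2}c_2|\big)\le e^{-r^2d/(4K_0)}.$$
There are at most $\exp(C\delta_0\log(1/\delta_0)\,d)$ choices of the sets and of points $c_1,c_2$ in $\frac14$-nets. With $r=C'\sqrt{\delta_0\log(1/\delta_0)}$, a union bound gives $B^2\le1+8rB$ with high probability. Now take $\delta_0$ small.

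**Sparse tokens.** Item 1 follows from the hypothesis with $l=1$. Item 2 follows from the case $l=2$ and the bound $(a^\top Ab)^2\le K_0^2\sum_{k\ne k'\in e}a_k^2b_{k'}^2$.

For item 3, let $Z=\pm tA$. Let $Q$ project onto the coordinates outside $e$ together with one coordinate of $e$. Then $QZQ=0$, so
$$w^\top(I+Z)^{-1}w\ge2w^\top Qw-w^\top Q(I+Z)Qw=|Qw|^2.$$
Since $\varphi(Z)=I-(I+Z)^{-1}$, this gives
$$w^\top\varphi(Z)w\le\sum_{k\in e}w_k^2-\max_{k\in e}w_k^2.$$
With $U_s=\{k\in\bigcup_{i\in J}e_i:w_k^2>s\}$, we obtain
$$\sum_{i\in J}w^\top\varphi(\pm tA_i)w\le\int_0^\infty\sum_{i=1}^n\big(|e_i\cap U_s|-1\big)_+\,ds.$$
It now suffices to show that, with high probability, $\sum_i(|e_i\cap U|-1)_+\le(1+\zeta)|U|$ for all $U$ with $|U|\le K_0\delta_0d$.

Let $|U|=j$ and $z=d/(2K_0j)$, which is at least $1$ for small $\delta_0$. The hypothesis gives $\mathbb Ez^{(|e\cap U|-1)_+}\le1+K_0j/d$. By Markov's inequality, the probability that some set of size $j$ fails is at most
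$$\binom dje^{nK_0j/d}z^{-(1+\zeta)j}\le\big(C(j/d)^\zeta\big)^j.$$
For small $\delta_0$ this is at most $2^{-j}$, and it tends to zero for each fixed $j$. Its sum over $j\le K_0\delta_0d$ is therefore $o(1)$. ∎
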